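# Sharp rounding error estimates for computing the matrix logarithm by inverse scaling and squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding errors of the Schur-based inverse scaling and squaring method for the matrix logarithm and show that the method is not forward stable. For a real matrix of moderate norm, a standard number of square roots and a sufficiently small unit roundoff $u$, we bound the relative rounding error by $u$ times the cube of the condition number, up to a factor polynomial in the order and in the Padé degree. The exponent 3 cannot be lowered: explicit matrices approach it in binary round-to-nearest arithmetic, with sums accumulated in their natural order. More accurate square roots do not remove the instability, since one correctly rounded root followed by an exact logarithm already has the sharp exponent 2. In contrast, if the field of values lies in the right half-plane and the matrix is not too close to singular, the method is forward and backward stable, up to factors depending on the number of roots and on the Padé degree.

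**Keywords.** Matrix logarithm; inverse scaling and squaring; rounding error; forward stability; field of values.

**AMS classification.** 65F60; 65G50; 15A60; 41A21.

## 1. Introduction

This work concerns the accuracy with which the matrix logarithm is computed in floating-point arithmetic. Let $\mathcal D$ be the set of square matrices with no eigenvalue on $(-\infty,0]$. Every $A\in\mathcal D$ has a principal logarithm $\log A$ and a principal square root $A^{1/2}$. We write $n$ for the order of $A$, $\|\cdot\|$ for the 2-norm, and
$$\operatorname{cond}(A)=\frac{\|D\log_A\|\,\|A\|}{\|\log A\|}\qquad(A\ne I)$$
for the relative condition number, where $D\log_A$ is the Fréchet derivative. An algorithm is *forward stable* if its relative error is at most a modest multiple of $(1+\operatorname{cond}(A))u$.

The standard algorithm is the inverse scaling and squaring method of Kenney and Laub [15], developed further in [2, 3, 6, 7, 11]. It uses
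$$\log A=2^s\log A^{1/2^s}\approx 2^s r_k(A^{1/2^s}-I),$$
where $r_k$ is the $[k/k]$ Padé approximant of $\log(1+x)$. For quadrature methods that avoid square roots, see [17]. The truncation error is well understood. In particular, Aceto and Durastante [1] select $s$ and $k$ a priori when the field of values $\mathcal W(A)$ lies in the right half-plane, and use pseudospectra otherwise. They point out that such estimates must be complemented by a study of the attainable accuracy.

Rounding error bounds are known for the separate steps [5, 10, 11]. The cancellation in $A^{1/2^s}-I$ caused by too many roots was identified in [8, 16] and addressed in [2], whose experiments suggest forward stability. However, stable steps need not form a stable algorithm [4]. To our knowledge, two questions have not been answered:

1. How large can the error of the whole method be in terms of $\operatorname{cond}(A)$?
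2. Is the hypothesis on $\mathcal W(A)$ only a convenience of the analysis, or does it affect stability?

For the first question, we show that the worst case over real matrices of moderate norm is essentially $u\operatorname{cond}(A)^3$ when $u$ is small enough (Corollary 4.2 and Theorem 5.2). This loss occurs already for $s=1$, so it is not caused by taking too many roots. For the second, we show that the hypothesis of [1] rules out the instability (Theorem 4.3).

The analysis rests on Kato's formula [14] for the resolvent of a square root,
$$(tI+B^{1/2})^{-1}=\frac1\pi\int_0^\infty\frac{\sqrt x}{t^2+x}\,(xI+B)^{-1}\,dx,\qquad B\in\mathcal D,\ t\ge0. \tag{1}$$
From it we construct an energy that is controlled by the condition number and that each square root reduces by a fixed factor, however nonnormal the matrix is.

Section 2 recalls the algorithm and the errors made in its steps. The energy is introduced in Section 3 and applied to the upper bounds in Section 4. Section 5 contains the lower bounds, and Section 6 some concluding remarks.

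## 2. The algorithm and its rounding errors

The method first computes a Schur form $X_0=Q^*AQ$. This is either triangular, or real quasi-triangular with $2\times2$ blocks in standard form. It then computes $X_l=X_{l-1}^{1/2}$ for $l=1,\dots,s$. Each root $X=B^{1/2}$ is obtained from the block recurrence [5, 10]
$$X_{pp}=B_{pp}^{1/2},\qquad X_{pp}X_{pq}+X_{pq}X_{qq}=B_{pq}-\sum_{p<h<q}X_{ph}X_{hq}. \tag{2}$$
With $Y=X_s-I$, it evaluates by block back substitution
$$r_k(Y)=\sum_{i=1}^k w_iZ_i,\qquad (I+\beta_iY)Z_i=Y,$$
where $\beta_i$ and $w_i$ are the Gauss–Legendre nodes and weights on $[0,1]$. The output is $2^sQr_k(Y)Q^*$.

Computed quantities carry a hat, and $\widehat L$ is the computed output. We put $\theta_l=2^{-l}$ and denote the truncation error by
$$\tau=2^s\|\log\widehat X_s-r_k(\widehat X_s-I)\|.$$
Overflow and underflow are excluded. For the upper bounds we use only the following standard properties of the separate steps [5, 10, 11, 12, 13]. In them $\gamma$ is $u$ times a polynomial in $n$ of low degree.

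**(R1)** $\widehat X_0=Q^*(A+\Delta A)Q$ with $Q$ unitary and $\|\Delta A\|\le\gamma\|A\|$. The final transformation of a matrix $S$ returns $QSQ^*$ with an error at most $\gamma\|S\|$.

**(R2)** The computed root $\widehat X$ of $B\in\mathcal D$ has its spectrum in the open right half-plane, and
$$\|\widehat X_{pp}\|\le2\|B_{pp}^{1/2}\|,\qquad\|(\widehat X^2-B)_{pq}\|\le\frac\gamma n\sum_{p\le h\le q}\|\widehat X_{ph}\|\,\|\widehat X_{hq}\|.$$

**(R3)** For $Y=\widehat X_s-I$, we have $\|(I+\beta_iY)\widehat Z_i-Y\|\le\gamma(1+\|Y\|)(1+\|\widehat Z_i\|)$. The weighted sum is formed with an error at most $k\gamma\max_i\|\widehat Z_i\|$.

Property (R2) implies $\|\widehat X^2-B\|\le\gamma\|\widehat X\|^2$. This inequality alone does not exclude a huge $\widehat X$, so we add a continuity argument.

For a block upper triangular $M$, let $M(\lambda)$ have blocks $\lambda^{q-p}M_{pq}$. The map $M\mapsto M(\lambda)$ is an algebra homomorphism, and it is a unitary similarity when $|\lambda|=1$. By the maximum principle,
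$$\|f(B(\lambda))\|\le\|f(B)\|\qquad(0\le\lambda\le1) \tag{3}$$
for every rational $f$ with no pole in the spectrum of $B$. The blockwise bound in (R2) is preserved by this map, so $\|\widehat X(\lambda)^2-B(\lambda)\|\le\gamma\|\widehat X(\lambda)\|^2$.

Suppose now that, for some $\rho>0$,
$$B(\lambda)+E\in\mathcal D\ \text{ and }\ \|(B(\lambda)+E)^{1/2}\|\le\rho\quad\text{whenever }0\le\lambda\le1,\ \|E\|\le4\gamma\rho^2. \tag{4}$$
Then $\|\widehat X(0)\|\le2\rho$. Since $\widehat X(\lambda)$ is the principal root of its square, $\|\widehat X(\lambda)\|\le2\rho$ implies $\|\widehat X(\lambda)\|\le\rho$. Continuity in $\lambda$ gives the following statement.

**Proposition 2.1.** *If (R2) and (4) hold, then $\|\widehat X\|\le\rho$ and $\widehat X=(B+E)^{1/2}$ with $\|E\|\le\gamma\rho^2$.*

## 3. An energy for repeated square roots

From now on, $C$ and $c$ denote positive constants, large and small respectively. They are absolute unless stated otherwise.

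### 3.1. The condition number as an integral

For $B\in\mathcal D$, put
$$R_B(t)=(tI+B)^{-1},\qquad\Lambda(B)=\int_0^\infty\|R_B(t)\|^2\,dt.$$
We use the classical representations
$$\log B=\int_0^\infty\Big(\frac I{1+t}-R_B(t)\Big)dt,\qquad B^x=\frac{\sin\pi x}\pi\int_0^\infty t^{x-1}BR_B(t)\,dt\quad(0<x<1). \tag{5}$$
Since $R_B(t)=\int_t^\infty R_B(x)^2dx$, we have $\|R_B(t)\|\le\Lambda(B)$ for all $t\ge0$. Hence $\Lambda(B)\|E\|\le1/2$ implies $B+E\in\mathcal D$ and
$$\|R_{B+E}(t)\|\le\frac{\|R_B(t)\|}{1-\Lambda(B)\|E\|},\qquad\|\log(B+E)-\log B\|\le2\Lambda(B)\|E\|. \tag{6}$$

Differentiating (5) gives $D\log_B(E)=\int_0^\infty R_BER_B\,dt$. For $E=e_je_i^T$, its $(i,j)$ entry is $\int_0^\infty R_B(t)_{ij}^2\,dt$. When $B$ is real, the sum of these $n^2$ numbers is $\int_0^\infty\|R_B\|_F^2\,dt$. We obtain the following comparison.

**Proposition 3.1.** *For $B\in\mathcal D$ we have $\|D\log_B\|\le\Lambda(B)$. If $B$ is real, then also $\Lambda(B)\le n^2\|D\log_B\|$.*

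### 3.2. Contraction of the energy

Define
$$F_B(t)=tR_B(t)-\frac t{1+t}I,\qquad J_\alpha(B)=\int_0^\infty\|F_B(t)\|^2\,t^\alpha\,\frac{dt}t\quad(|\alpha|<2).$$
The *energy* of $B$ is
$$\mathcal E(B)=J_{-1}(B)+25J_0(B)+J_{4/3}(B).$$
Thus $\mathcal E(B)^{1/2}$ is the norm of $F_B$ in $L^2(w\,dt/t)$, where $w(t)=t^{-1}+25+t^{4/3}$. Throughout this subsection, $b$ is any number with $b\ge1+\mathcal E(B)$.

*The effect of a square root.* Let $\varphi(y)=\sqrt y/(\pi(1+y))$, so that $\int_0^\infty y^\alpha\varphi(y)\,dy/y=1/\cos\pi\alpha$ for $|\alpha|<1/2$. Substituting $x=t^2y$ in (1), for $B$ and for $I$, gives
$$F_{B^{1/2}}(t)=\int_0^\infty F_B(t^2y)\,\varphi(y)\,\frac{dy}y.$$
We have $\int_0^\infty\|F_B(t^2y)\|^2t^\alpha\,dt/t=\frac12y^{-\alpha/2}J_{\alpha/2}(B)$. Minkowski's inequality therefore yields
$$J_\alpha(B^{1/2})\le\frac{J_{\alpha/2}(B)}{2\cos^2(\pi\alpha/4)}.$$
Using $t^{-1/2}\le(t^{-1}+1)/2$ and $2t^{2/3}\le t^{4/3}/2+2$, and evaluating all the $J_\alpha$ at $B$, we find
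$$\mathcal E(B^{1/2})\le J_{-1/2}+\tfrac{25}2J_0+2J_{2/3}\le\tfrac12J_{-1}+15J_0+\tfrac12J_{4/3}\le\tfrac35\,\mathcal E(B). \tag{7}$$

*Quantities controlled by the energy.* The triangle inequality gives $\Lambda(B)^{1/2}\le1+J_{-1}^{1/2}$. Moreover,
$$t\|R_B(t)\|\le t\int_t^\infty\frac{2(1+\|F_B(x)\|^2)}{x^2}\,dx\le2(1+J_0).$$
Consequently,
$$\Lambda(B)\le2b,\qquad(1+t)\|R_B(t)\|\le4b. \tag{8}$$
By (5), $B^{1/2}-I=-\pi^{-1}\int_0^\infty t^{1/2}F_B\,dt/t$ and $\log B=-\int_0^\infty F_B\,dt/t$. Since $\int_0^\infty dt/w<4$ and $\int_0^\infty dt/(tw)<2$, the Cauchy–Schwarz inequality gives
$$\|B^{1/2}-I\|\le\mathcal E(B)^{1/2},\qquad\|\log B\|\le2\,\mathcal E(B)^{1/2}. \tag{9}$$

The resolvent of the root satisfies better bounds than (8), namely
$$t\|R_{B^{1/2}}(t)\|\le Cb^{1/2},\qquad\|R_{B^{1/2}}(t)\|\le Cb^{3/4}. \tag{10}$$
The first follows from $\|F_{B^{1/2}}(t)\|\le J_0^{1/2}/\pi$, again by Cauchy–Schwarz. For the second, (1) gives $\|R_{B^{1/2}}(t)\|\le\int_0^\infty x^{-1/2}\|R_B(x)\|\,dx$. The range $x\ge1$ contributes at most $C(1+J_0^{1/2})$. By Hölder's inequality, the range $x\le1$ contributes at most $C(\int\|R_B\|^4)^{1/4}\le C\Lambda(B)^{3/4}$.

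*The initial energy.* Suppose $\|B\|\le4$, so that $\Lambda(B)\ge1/4$. We have $\|F_B(t)\|\le t(\|R_B(t)\|+1)$ for $t\le8$. For $t\ge8$, the identity $F_B=t(I-B)R_B/(1+t)$ gives $\|F_B(t)\|\le5/(t-4)$. Hence
$$\mathcal E(B)\le C\Lambda(B)\qquad\text{if }\|B\|\le4. \tag{11}$$

*Perturbations.* Let $\eta=b\|E\|\le1/4$. By (6) and (8),
$$\|F_{B+E}(t)-F_B(t)\|\le2\|E\|\,t\|R_B(t)\|^2\le8\eta\Big(\|F_B(t)\|+\frac t{(1+t)^2}\Big).$$
Thus $\mathcal E(B+E)^{1/2}\le(1+8\eta)\mathcal E(B)^{1/2}+C\eta$. For $b\|E\|\le c$ we conclude that
$$\mathcal E(B+E)\le\tfrac{10}9\mathcal E(B)+10^{-3},\qquad\|\log(B+E)-\log B\|\le4b\|E\|. \tag{12}$$

Finally, let $B$ be block triangular. By (3), $\mathcal E(B(\lambda))\le\mathcal E(B)$. If $\gamma b^2\le c$, then (9) and (12) verify (4) with $\rho=3b^{1/2}$. Proposition 2.1, (7) and (12) now describe one computed step.

**Proposition 3.2.** *Let $b\ge1+\mathcal E(B)$ and $\gamma b^2\le c$. A root $\widehat X$ of $B$ satisfying (R2) has $\|\widehat X\|\le3b^{1/2}$ and*
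$$\mathcal E(\widehat X^2)\le\tfrac{10}9\mathcal E(B)+10^{-3},\qquad\mathcal E(\widehat X)\le\tfrac23\mathcal E(B)+6\cdot10^{-4},\qquad\|2\log\widehat X-\log B\|\le36\gamma b^2.$$

## 4. Using the estimates for the matrix logarithm

Property (R2) is invariant under scaling, so we work with
$$B_l=\|A\|^{-\theta_l}\widehat X_l,\qquad S_l=2^l\log B_l,\qquad S_*=\log(Q^*AQ/\|A\|).$$

### 4.1. General matrices

Put $K=\|A\|\Lambda(A)=\Lambda(A/\|A\|)\ge1$, and assume $\gamma K^2\le c$. By (R1), (11) and (12), we have $\mathcal E(B_0)\le C_0K$ for an absolute $C_0$, and $\|S_0-S_*\|\le C\gamma K$. Proposition 3.2 gives, by induction,
$$\mathcal E(B_l)\le C_0K(2/3)^l+2\cdot10^{-3}. \tag{13}$$
Set $b_l=2+C_0K(2/3)^l$. Since $2(2/3)^2<1$,
$$\|S_s-S_0\|\le36\gamma\sum_{l=0}^{s-1}2^lb_l^2\le C\gamma(K^2+2^s). \tag{14}$$

We turn to the Padé approximant. Assume $s\ge1$ and $|\log\|A\||\le2^{s+1}$. Then $\widehat X_s$ and $B_s$ differ by a factor in $[e^{-2},e^2]$. With $b=b_{s-1}$ we have $\|Y\|\le Cb^{1/2}$, and (10) applies to $B_s=(B_s^2)^{1/2}$. Write
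$$G_i=(I+\beta_iY)^{-1}=(1+t_i)R_{\widehat X_s}(t_i),\qquad t_i=(1-\beta_i)/\beta_i.$$
If $\beta_i\le1/2$, then $\|G_i\|\le Cb^{1/2}$ and $\|Z_i\|=\|G_iY\|\le Cb$. If $\beta_i>1/2$, then $G_i$ and $Z_i=(I-G_i)/\beta_i$ both have norm at most $Cb^{3/4}$. In either case,
$$\|G_i\|(1+\|Y\|)(1+\|Z_i\|)\le Cb^2.$$
Since $\gamma b^2$ is small, (R3) gives $\|\widehat Z_i-Z_i\|\le C\gamma b^2$. After summation and multiplication by $2^s$, this stage contributes at most $Ck\gamma2^sb^2\le Ck\gamma(K^2+2^s)$.

It remains to account for the final transformation. By (9) and (11),
$$\|\log A\|\le|\log\|A\||+CK^{1/2}. \tag{15}$$
The transformation therefore adds at most $C\gamma(2^s+K^{1/2})$, plus $\gamma$ times the error already made. We have proved the following result.

**Theorem 4.1.** *Let $A\in\mathcal D$ be real or complex, and assume (R1)–(R3). If $\gamma K^2\le c$, $s\ge1$ and $|\log\|A\||\le2^{s+1}$, then*
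$$\|\widehat L-\log A\|\le Ck\gamma(K^2+2^s)+2\tau.$$

For real $A$, Proposition 3.1 gives $K\le n^2\operatorname{cond}(A)\|\log A\|$. If also $|\log\|A\||\le4$, then (15) yields $K^{1/2}\le Cn^2\operatorname{cond}(A)$. Combining these two inequalities gives a bound in terms of the condition number.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, let $A\ne I$ be real with $|\log\|A\||\le4$. Then*
$$\frac{\|\widehat L-\log A\|}{\|\log A\|}\le Ckn^6\Big(1+\frac{2^s}{K^2}\Big)\gamma\operatorname{cond}(A)^3+\frac{2\tau}{\|\log A\|}.$$

**Remark 1.** By (9), (13) and Proposition 3.2, $\|\widehat X_l-I\|\le1/4$ as soon as $2^l\ge C(K^2+|\log\|A\||)$. Hence $2^s/K^2\le C$ in Corollary 4.2 for every rule that stops no later than this classical test. When the test is met, the Taylor series gives $\tau\le2^s4^{-2k}$.

### 4.2. Field of values in the right half-plane

Let $\mu(B)=\sup_{t>0}\|tR_B(t)\|$. If $\mathcal W(B)$ lies in the right half-plane, then $\mu(B)=1$. Formula (1) gives $\mu(B^{1/2})\le\mu(B)$, as in [14].

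If $\mu(B)\le M$, the identity $BR_B=I-tR_B$ shows that
$$\|R_B(t)\|\le\min\{M/t,\ 2M\|B^{-1}\|\},\qquad\|BR_B(t)\|\le\min\{2M,\ M\|B\|/t\}.$$
Integrating these bounds, and using (5) and (1) with $t=0$, we obtain
$$\Lambda(B)\le4M^2\|B^{-1}\|,\qquad\|B^x\|\le3M\|B\|^x\ \ (0\le x\le1),\qquad\|B^{-1/2}\|\le3M\|B^{-1}\|^{1/2}. \tag{16}$$

In this subsection the constants may depend on $\mu(A)$. Put $\kappa=\|A\|\|A^{-1}\|$ and assume
$$|\log\|A^{\pm1}\||\le2^{s+1},\qquad k\gamma(\kappa+2^s)+\tau\le c. \tag{17}$$
With $M=2\mu(A)$ and $\rho=18M^2$, we claim that
$$\mu(B_l)\le M,\qquad\|B_l\|\le\rho,\qquad\|B_l^{-1}\|\le\rho\kappa^{\theta_l}\qquad(0\le l\le s).$$

We argue by induction. By (6) and (16), a perturbation of $B_{l-1}$ of norm at most $4\gamma\rho^2$ multiplies the resolvent norms by at most $1+C\gamma\kappa^{\theta_{l-1}}$. Since $\sum_{l<s}\kappa^{\theta_l}\le s+2\kappa$, the product of all these factors, including the one due to (R1), is at most 2. By (16), the root of the perturbed matrix has norm at most $3M(2\rho)^{1/2}=\rho$, and its inverse has norm at most $\rho\kappa^{\theta_l}$. By (3), the same bounds hold for $B_{l-1}(\lambda)$. Proposition 2.1 then proves the claim, and shows that $E_l=B_l^2-B_{l-1}$ has norm at most $C\gamma$.

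It follows from (6) that, for $0\le l\le s$,
$$\|S_l-S_*\|\le C\gamma\Big(\kappa+\sum_{j=0}^{s-1}2^j\kappa^{\theta_j}\Big)\le C\gamma(\kappa+2^s). \tag{18}$$
Indeed, each term with $2^j\ge\log\kappa$ is at most $e2^j$, and the remaining terms with $j\ge1$ add up to at most $2\kappa^{1/2}\log\kappa$.

By (17), the matrices $\widehat X_s^{\pm1}$, $G_i$ and $Z_i$ are bounded. Therefore $\widehat S=Q^*\widehat LQ-(\log\|A\|)I$ satisfies
$$\|\widehat S-S_s\|\le Ck2^s\gamma+\tau. \tag{19}$$
Together, (18) and (19) bound the forward error.

For the backward error, (16) gives $\|e^{xS_*}\|\le C$ for $0\le x\le1$. By Gronwall's inequality, $\|e^{xS}\|\le C$ whenever $\|S-S_*\|\le1$, and in particular for $S=S_l$ and $S=\widehat S$. With $N=2^{l-1}$,
$$e^{S_l}-e^{S_{l-1}}=(B_l^2)^N-B_{l-1}^N=\sum_{j=0}^{N-1}e^{jS_l/N}\,E_l\,e^{(N-1-j)S_{l-1}/N},$$
which has norm at most $C2^l\gamma$. Also, $\|e^{S_0}-e^{S_*}\|\le\gamma$ and $\|e^{\widehat S}-e^{S_s}\|\le C\|\widehat S-S_s\|$. Adding these estimates completes the proof of the next result.

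**Theorem 4.3.** *Let $A\in\mathcal D$, and assume (R1)–(R3) and (17). Then*
$$\|\widehat L-\log A\|\le Ck\gamma(\kappa+2^s)+\tau,\qquad\|e^{\widehat L}-A\|\le C(k2^s\gamma+\tau)\|A\|.$$
*The constants depend only on $\mu(A)$. They are absolute if $\mathcal W(A)$ lies in the right half-plane.*

**Remark 2.** Since $D\log_A(I)=A^{-1}$, we have $\kappa\le\operatorname{cond}(A)\|\log A\|$. The first condition in (17) permits $2^s\le C(1+\|\log A\|)$. For such $s$, the relative rounding error is at most $Ck\gamma(1+\operatorname{cond}(A))$.

## 5. Not a forward stable algorithm

The lower bounds refer to a specific arithmetic. Numbers are binary, and every operation is separately rounded to nearest. Sums are accumulated in increasing order of the index. The small linear systems are solved by Gaussian elimination with partial pivoting. Rounding then commutes with multiplication by $\pm2^j$.

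The mechanism can be seen in a small example.

**Example 5.1.** Take $u=2^{-53}$, $M=2^{20}$ and $\nu=2^{-7}$. Let $T=I+N$ have order 10, partitioned into groups of sizes $1,2,4,2,1$. The only nonzero blocks of $N$ are the superdiagonal ones,
$$\begin{bmatrix}M&M\end{bmatrix},\quad\begin{bmatrix}M&\nu&M&\nu\\-M&0&-M&0\end{bmatrix},\quad\begin{bmatrix}M&M\\\nu&0\\-M&-M\\-\nu&0\end{bmatrix},\quad\begin{bmatrix}M\\-M\end{bmatrix}.$$
Here $N^3=0$ and $\log T=N-N^2/2$. Moreover, $2M\le\|\log T\|\le2.01M$ and $\Lambda(T)\le1.4M^2$, so $u\operatorname{cond}(T)<2\cdot10^{-4}$.

In (2), the sum for the entry $(2,8)$ is $(M^2+\nu^2-M^2-\nu^2)/4$. Its second term is lost to rounding, and every other operation is exact. Thus $\widehat X_1^2=T+\frac14\nu^2e_2e_8^T$. By (5), the entry $(1,10)$ of $2\log\widehat X_1-\log T$ equals $M^2\nu^2/12=16M/3$. The relative error exceeds $2.6$ before any Padé approximant is used.

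### 5.1. The test matrices

To reach the exponent 3, we replace the large entries of Example 5.1 by blocks of bounded norm with a large resolvent. Fix $m\ge1$, and let $\delta\le1/2$ be a power of 2. Constants, including those in $\asymp$, may now depend on $m$.

Let $\Gamma$ be the tridiagonal matrix of order $d=2m+2$ with unit superdiagonal and diagonal $(1,-1,\dots,-1,1)$, whose only nonzero subdiagonal entries are $\Gamma_{2j+1,2j}=-\delta^2$ for $1\le j\le m$. It is in real Schur form, with eigenvalues $1$ and $-1\pm i\delta$. Cramer's rule gives
$$R_\Gamma(t)_{1d}=-g(t),\qquad g(t)=\frac1{(1+t)^2((t-1)^2+\delta^2)^m}.$$
Block back substitution shows that $\|R_\Gamma(t)\|\le Cg(t)$ for $t\le8$. By (5),
$$\Lambda(\Gamma)\asymp\int_0^\infty g^2\,dt\asymp\delta^{1-4m},\qquad\|\log\Gamma\|\asymp\delta^{1-2m},\qquad(\Gamma^\theta)_{1d}\asymp\theta\delta^{1-2m}\quad(0<\theta\le\tfrac12). \tag{20}$$

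We join four copies of $\Gamma$ into a matrix $T_0$ of order $8m+9$. Its indices are, in order,
$$i_0,\ P_1,\ i_1,i_1',\ P_2,\ i_2,z,i_2',\ P_3,\ i_3,i_3',\ P_4,\ i_4,$$
where each $P_j$ has $2m$ elements. We call $i_j$ and $i_j'$ *twins*. The nonzero entries are specified as follows.

- The principal submatrix on $(i_{j-1},P_j,i_j)$ is $\Gamma$, for $1\le j\le4$.
- The diagonal entries at $z$ and at the primed indices are 1.
- Off the diagonal, column $i_j'$ equals column $i_j$, and row $i_j'$ is the negative of row $i_j$.

Replacing each pair of twins by $(e_{i_j}\pm e_{i_j'})/\sqrt2$ splits $T_0$ orthogonally. The summands are $[1]$ and four matrices similar to $\Gamma$ through diagonal matrices of condition number at most 2. By (20) and Proposition 3.1,
$$1\le\|T_0\|\le3,\qquad\|\log T_0\|\asymp\delta^{1-2m},\qquad\operatorname{cond}(T_0)\asymp\delta^{-2m}. \tag{21}$$

The test matrix is
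$$T=T_0+\nu(e_{i_1}e_z^T+e_ze_{i_3}^T),$$
where $\nu$ is the largest power of 2 with $\nu^2\le c_1u\delta^{2-4m}$, and $c_1=c_1(m)$ is small. Its entries are floating-point numbers and it is already in real Schur form, so we take $Q=I$.

### 5.2. Error analysis

Write $O^*(x)$ for a quantity of norm at most $\delta^{-N'}x$, where $N'$ depends only on $m$. We assume
$$s\ge1,\qquad2^sku+2^{-sk}\le\delta^N, \tag{22}$$
where $N=N(m)$ is chosen last and is large compared with all the exponents $N'$. Since $\nu=O^*(u^{1/2})$, (6) shows that the last two estimates in (21) also hold for $T$.

*Roots of $\Gamma$.* Let $\widehat\Gamma_l$ be the $l$th computed root of $\Gamma$. By (11) and Proposition 3.2,
$$\mathcal E(\widehat\Gamma_l)=O^*(1),\qquad2^l\log\widehat\Gamma_l=\log\Gamma+O^*(2^lu).$$
The eigenvalues of these logarithms have modulus less than $3.5$. By Cramer's rule, their resolvents are $O^*(1)$ on the circle $|\zeta|=4$. Cauchy's formula for $e^{\theta_l\zeta}-1$ then gives $\widehat\Gamma_l=\Gamma^{\theta_l}+O^*(u)$. By (20) and (22),
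$$(\widehat\Gamma_l)_{1d}\ge c\,\theta_l\delta^{1-2m}\qquad(1\le l\le s). \tag{23}$$

*The pattern of the roots of $T$.* Let *stage $j$* consist of $P_j$, the indices $i_{j-1}$ and $i_j$, and their twins. Put
$$H=\{i_0\}\cup P_1\cup\{i_1,z,i_3\}\cup P_4\cup\{i_4\}.$$
We claim that every $\widehat X_l$ has the following two properties.

- **(P1)** An off-diagonal entry vanishes unless its indices are in a common stage or are both in $H$. The entries joining twins and the entry $(i_1,i_3)$ also vanish.
- **(P2)** Within each stage and off the diagonal, the columns of the closing twins are equal, and the rows of the opening twins are opposite.

Both hold for $T$. We follow the recurrence (2) by induction, noting that the scalar diagonal blocks remain equal to 1. There are three cases for a position $(p,q)$.

1. *The indices are in a common stage.* Only that stage contributes nonzero terms, and the entries joining twins stay zero. Twin columns are produced by identical operations, and twin rows by the same operations with the signs reversed. Thus (P2) persists, and the submatrix on $(i_{j-1},P_j,i_j)$ is $\widehat\Gamma_l$.

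2. *The indices are neither in a common stage nor both in $H$.* All nonzero entries in the columns $i_0,P_1,i_1,z$ and in the rows $z,i_3,P_4,i_4$ have both indices in $H$. A nonzero product in (2) therefore requires $h$ to be a twin shared by the stages of $p$ and $q$. The two twins give opposite products, so the computed entry is exactly zero.

3. *Both indices are in $H$.* An index outside $H$ contributes only when $(p,q)=(i_1,i_3)$. All the other entries are computed as they would be from the submatrix on $H$ alone. In particular, the entries $(i_1,z)$ and $(z,i_3)$ equal $\theta_l\nu$.

At the position $(i_1,i_3)$, the nonzero terms of the sum are, in order,
$$y,\quad\theta_l^2\nu^2,\quad-y,\qquad\text{where }y=\mathrm{fl}\big((\widehat\Gamma_l)_{1d}^2\big).$$
By (23), $\theta_l^2\nu^2<uy/2$ if $c_1$ is small. The middle term is lost and the computed entry is zero. This proves the claim.

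*The effect of the lost terms.* Let $W_l$ be the submatrix of $\widehat X_l$ on $H$, after the diagonal similarity that turns the two entries $\nu$ of $T$ into 1. This similarity uses powers of 2, so it commutes with rounding. Put $\Pi=e_{i_1}e_{i_3}^T$. We have shown that $W_l$ is the computed root of
$$V_l=W_{l-1}+\theta_l^2\Pi.$$

Let $R=R_{W_{l-1}}(t)$. Triangularity gives $R_{V_l}(t)=R-\theta_l^2R\Pi R$. The first and last $d\times d$ diagonal blocks of $W_{l-1}$ both equal $\widehat\Gamma_{l-1}$. Hence the only nonzero block of $R\Pi R$ is the product of the last column and the first row of $R_{\widehat\Gamma_{l-1}}(t)$. By (8),
$$R\Pi R=O^*((1+t)^{-2}),\qquad(R\Pi R)_{i_0i_4}=R_{\widehat\Gamma_{l-1}}(t)_{1d}^2\ge0.$$

The first estimate gives $\mathcal E(V_l)^{1/2}\le\mathcal E(W_{l-1})^{1/2}+O^*(1)$. Since $\mathcal E(W_0)=O^*(1)$, the contraction in Proposition 3.2 shows by induction that all these energies are $O^*(1)$. The same proposition shows that $\Omega_l=2^l\log W_l$ satisfies
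$$\Omega_l-\Omega_{l-1}=2^{-l-1}\int_0^\infty R\Pi R\,dt+O^*(2^lu).$$
Thus $\Omega_s=O^*(1)$. The corner entries of the integrals are all nonnegative, so they cannot cancel. Keeping only the first one gives
$$(\Omega_s-\Omega_0)_{i_0i_4}\ge\frac14\int_0^\infty g^2\,dt-O^*(2^su). \tag{24}$$

*The Padé approximant.* The computed matrices $Y$ and $I+\beta_iY$ inherit (P1) and (P2). In the back substitution for the last column, the components $i_3$ and $i_3'$ are opposite. All other components outside $H$ are then exactly zero, and those in $H$ are computed from the submatrix on $H$ alone. By (8) and (R3),
$$\widehat L_{i_0i_4}=\nu^2\big(2^sr_k(W_s-I)_{i_0i_4}+O^*(2^sku)\big).$$

For the truncation error we need a rough nonasymptotic form of the estimate in [1]. Put $x=e^\zeta-1$, $\sigma=\tanh(\zeta/4)$ and $\xi=2\beta-1$. In terms of the Chebyshev polynomials $\mathcal T_j$,
$$\frac x{1+\beta x}=\frac{4\sigma}{1-\sigma^2}\Big(1+2\sum_{j\ge1}(-\sigma)^j\mathcal T_j(\xi)\Big).$$
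The Gauss rule is exact for $j<2k$ and has error at most 2 on each of the other $\mathcal T_j$. For $|\zeta|\le4\theta_s$ we have $|\sigma|\le\tan\theta_s\le1.1\,\theta_s$. Therefore
$$2^s|\zeta-r_k(e^\zeta-1)|\le C(1.1\,\theta_s)^{2k}\le C2^{-sk}.$$
The matrix $\Omega_s$ has the same eigenvalues as $2^s\log\widehat\Gamma_s$. Cauchy's formula on the circle of radius 4 gives $2^sr_k(W_s-I)=\Omega_s+O^*(2^{-sk})$.

Finally, expansion in $\nu$ shows that
$$R_T(t)_{i_0i_4}=\frac{\nu^2g(t)^2}{1+t}=\nu^2R_{W_0}(t)_{i_0i_4},$$
so $(\log T)_{i_0i_4}=\nu^2(\Omega_0)_{i_0i_4}$. By (20), (22) and (24),
$$\|\widehat L-\log T\|\ge c\,\nu^2\delta^{1-4m}\ge c\,u\,\delta^{3-8m}.$$
Dividing by $\|\log T\|\asymp\delta^{1-2m}$, we arrive at the lower bound.

**Theorem 5.2.** *For every $m\ge1$ there are $c,N>0$ such that the following holds in the arithmetic of this section. Whenever (22) is satisfied, the real floating-point matrix $T$ of order $8m+9$ has $1\le\|T\|\le4$, $\operatorname{cond}(T)\asymp\delta^{-2m}$ and*
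$$\frac{\|\widehat L-\log T\|}{\|\log T\|}\ge c\,u\operatorname{cond}(T)^{3-1/m}.$$

**Remark 3.** We may take $s=1$, with both $k$ and $\log(1/u)$ proportional to $\log(1/\delta)$. By (14), the same Cauchy estimate applies to $\widehat X_s$ and gives $\tau=O^*(2^{-k})$. The constants of proportionality can thus be chosen so that $\gamma K^2\le c$ and $\tau\le u$. Letting $\delta\to0$ shows that the method is not forward stable, and that no exponent smaller than 3 is possible in Corollary 4.2.

### 5.3. Correctly rounded square roots

One might try to restore stability by refining the roots, for instance in mixed precision [9]. We therefore consider the idealized method that returns $2\log\mathrm{fl}(A^{1/2})$. Its only error is the entrywise rounding of one exact root.

Fix $\delta$, let $u\to0$, and take $T'=T_0+\nu e_{i_1}e_{i_2}^T$ with a new value of $\nu$. Put $X=T_0^{1/2}$. By (5),
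$$(T')^{1/2}=X+\nu D,\qquad D=\frac1\pi\int_0^\infty\sqrt t\,R_{T_0}e_{i_1}e_{i_2}^TR_{T_0}\,dt.$$
The matrix $D$ is supported in the rows $i_0,P_1,i_1$ and the columns $i_2,P_3,i_3,i_3'$. On this set, $X$ vanishes except for the entry $x=X_{i_1i_2}=(\Gamma^{1/2})_{1d}$, at which $D$ equals $1/2$.

Let $|\nu|$ be the power of 2 in $(ux/4,ux/2]$. The numbers that round to $\mathrm{fl}(x)$ form an interval of length at least $u\,\mathrm{fl}(x)$. We can therefore choose the sign of $\nu$ so that $\mathrm{fl}(x+\nu/2)=\mathrm{fl}(x)$. Then
$$\mathrm{fl}\big((T')^{1/2}\big)=\mathrm{fl}(X)+\nu D-\tfrac12\nu\,e_{i_1}e_{i_2}^T+O(u^2).$$

Rounding preserves the zeros of $X$ and the symmetry of the twins. Thus $\mathrm{fl}(X)$ splits in the same way as $T_0$, and the logarithms of both matrices vanish at $(i_0,i_3)$. Expanding the logarithm at $X$ gives
$$\Big(2\log\mathrm{fl}\big((T')^{1/2}\big)-\log T'\Big)_{i_0i_3}=-\nu\int_0^\infty R_{\Gamma^{1/2}}(t)_{1d}^2\,dt+O(u^2).$$
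By (1), $|R_{\Gamma^{1/2}}(t)_{1d}|\ge c\,\delta^{1-2m}$ for $t\le1$. Since $|\nu|\asymp u\delta^{1-2m}$, the error is at least $c\,u\,\delta^{3-6m}$, which we compare with (21).

For the matching upper bound, let $A\in\mathcal D$ and $B=(A/\|A\|)^{1/2}$. By (7), (9) and (11), we have $\|B\|\le CK^{1/2}$ and $\mathcal E(B)\le CK$. Rounding perturbs $B$ by at most $\sqrt n\,u\|B\|$. By (12), the error is at most $C\sqrt n\,uK^{3/2}$ for small $u$. Converting this bound as in Corollary 4.2 gives our last result.

**Theorem 5.3.** *Let $A\in\mathcal D$ be real, with $A\ne I$ and $|\log\|A\||\le4$. For sufficiently small $u$, the relative error of $2\log\mathrm{fl}(A^{1/2})$ is at most $Cn^{9/2}u\operatorname{cond}(A)^2$, with $C$ absolute. For each $m$ and $\delta$, and for sufficiently small $u$, the floating-point matrix $T'$ has $\operatorname{cond}(T')\asymp\delta^{-2m}$ and relative error at least $c(m)\,u\operatorname{cond}(T')^{2-1/m}$.*

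## 6. Conclusions

We have determined the worst-case exponent with which the condition number enters the rounding error of inverse scaling and squaring, for real matrices of moderate norm. The Schur-based method can lose about three times as many digits as the conditioning accounts for. Storing a single exact square root in working precision can already lose about twice as many. Under the hypotheses of Theorem 4.3, the field-of-values condition used in [1] to select the parameters also ensures stability.

Two limitations remain. For complex matrices, Theorem 4.1 holds in terms of $K$, but we have not bounded $K$ by the condition number. Theorem 5.2 is proved for the stated order of operations, and we make no claim about a particular library that uses blocking or fused multiply-add instructions.
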